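# The Minimum Sample Size for Intrinsic Dimensionality Estimation of High Dimension, Low Sample Size Data

Claude

*Autonomous unpublished manuscript*

**Abstract** The intrinsic dimension (ID) of a $d$-dimensional population can be defined as the number $k$ of covariance eigenvalues above a level $d^\gamma$. Allowing arbitrary dependence among the noise components, Yata and Aoshima (2010a) proved that $2k+2$ observations determine ID as $d\to\infty$ when $\gamma>1/2$. We find the exact minimum for $1/2\le\gamma<1$. It is $k+\lceil(\sqrt{8k+1}-1)/2\rceil$ when the leading principal component scores have a density, and $2k$ when they are only in general position. A single estimator attains both numbers, and no estimator succeeds with one observation fewer. Only second moments are needed, and the spikes may be of arbitrarily different orders. When $k$ grows like a small power of $d$, $k+(1+\varepsilon)\sqrt{2k}$ observations still suffice.

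**Key Words:** Cross data matrix; $d$-asymptotics; HDLSS; Ledermann bound; Number of spikes.

## 1. INTRODUCTION

Dimension reduction requires a choice of the number of dimensions to keep. This number, the intrinsic dimension (ID), is usually estimated from eigenvalues (Fukunaga and Olsen 1971) or from distances between neighbors (Levina and Bickel 2005). For high dimension, low sample size (HDLSS) data, observations are the scarce resource, so it is natural to ask how few of them are enough. The $d$-asymptotics of Hall et al. (2005), in which the dimension $d$ diverges and the sample size $N$ may stay fixed, make this question precise.

The main obstacle is that the squared length of the noise is of order $d$ and may vary between observations. Jung and Marron (2009) and Jung et al. (2018) work with fixed $N$ under weak dependence conditions that make this length concentrate. Yata and Aoshima (2010a, Theorem 2.2) need no such condition. They take inner products between two halves of the sample and recover an ID of $k$ from $N\ge 2k+2$ observations. This cross data matrix was developed into a general PCA method, with $N\to\infty$, by Yata and Aoshima (2010b, 2013). Its rank is at most $N/2$, so it cannot reveal $k$ spikes when $N<2k$.

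A second approach treats the diagonal of the Gram matrix as unknown. The deflated HeteroPCA of Zhou and Chen (2025) allows spikes of different orders, but its guarantee assumes independent noise entries, a known rank, and $N$ at least of order $k^3$. Minimum trace factor analysis (Saunderson et al. 2012) recovers a uniformly random subspace from exact off-diagonal entries down to $N\approx k+2\sqrt k$, by the ellipsoid fitting theorem of Misiakiewicz and Wen (2026). The closest statistical work is that of Fortin et al. (2023), who test the number of factors for fixed $N$ with $(N-k)^2>N+k$. They assume identification conditions and block-independent errors, and the factors under their null hypothesis are all of order $d$.

The threshold found below is a form of the bound of Ledermann (1937). Shapiro (1982) and Bekker and ten Berge (1997) proved that this bound governs the exact rank reduction and identification of a generic matrix. Those results do not settle our problem. Our matrix is observed with error, and its condition number may diverge at any rate, so that after rescaling it converges to a nongeneric matrix. Our main tool is a quantitative form of the bound that does not depend on the condition number (Lemma 5).

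Let $X=[x_1,\dots,x_N]$ have i.i.d. columns in $\mathbb R^d$ with mean zero and covariance matrix $\Sigma$. Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $h_1,\dots,h_d$. The model of Yata and Aoshima (2010a) is
$$\lambda_i=a_id^{\alpha_i}\quad(i\le m),\qquad \lambda_i=c_i\quad(i>m),\tag{1}$$
with fixed $m$, positive constants $a_i,\alpha_i$ and bounded $c_i$. For a given $\gamma$, ID is the number $k$ of exponents $\alpha_i>\gamma$. We assume only that, for some fixed unknown $\delta>0$ and all large $d$,
$$\lambda_k\ge d^{\gamma+\delta}\qquad\text{and}\qquad\sum_{i>k}\lambda_i^2=O(d^{2\gamma}).\tag{2}$$
This includes (1) for every $\gamma\ge1/2$. Both $k$ and $N$ may depend on $d$, and all limits are taken as $d\to\infty$.

Section 2 gives the estimator and its consistency. Section 3 gives matching impossibility results, and Section 4 compares the resulting sample sizes. The proofs are collected in the appendix.

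## 2. ESTIMATION OF ID

Let $z_j=(\lambda_i^{-1/2}h_i^Tx_j)_{i\le k}$ be the vector of leading scores of $x_j$. Let $Z$ be the $N\times k$ matrix with rows $z_j^T$, and let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. The Gram matrix is
$$G=X^TX=Z\Lambda Z^T+Y^TY,\tag{3}$$
where the columns of $Y$ are the projections of the $x_j$ on the span of $h_{k+1},\dots,h_d$. Under (2), only the diagonal of $Y^TY$ can be large. Following the idea of approximate minimum rank factor analysis (ten Berge and Kiers 1991), we minimize over the diagonal. Writing $s_i(\cdot)$ for the $i$th largest singular value, define
$$\tilde\lambda_i=\frac1N\inf_{D\ \mathrm{diagonal}}s_i(G+D),\qquad \tilde k=\#\{i\le N:\tilde\lambda_i\ge d^\gamma\log d\}.\tag{4}$$

Symmetric matrices of rank $k-1$ have codimension $(N-k+1)(N-k+2)/2$, and $D$ supplies $N$ parameters. The difference is
$$\nu=\frac{(N-k)(N-k+1)}2-k+1 .$$
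The least $N\ge k$ with $\nu\ge1$ is
$$N_*(k)=k+\Big\lceil\frac{\sqrt{8k+1}-1}{2}\Big\rceil=k+\sqrt{2k}+O(1).$$
For $k\ge1$ we have $k<N_*(k)\le2k$.

Let $Z_{(1)}$ consist of the first $\lfloor N/2\rfloor$ rows of $Z$. Let $g\sim N(0,I_k)$ be independent of $z_1$, and let $\mathrm{TV}$ denote the total variation distance between laws. We use one of two conditions:

**(B1)** $P\{s_k(Z_{(1)})^2\ge Nd^{-\delta/2}\}\to1$;

**(B2)** $k\,\mathrm{TV}(z_1,\ z_1+d^{-\delta/60}g)\to0$.

Neither condition restricts the remaining $d-k$ scores or their dependence on $z_1$.

**Theorem 2.1.** *Assume (2) with $k\ge1$. Then $P(\tilde k=k)\to1$ in each of the following cases:*

*(I) $N\ge2k$ and (B1) holds;*

*(II) $N\ge N_*(k)$, (B2) holds, and for all large $d$*
$$\Big(1+\frac{2k}\nu\Big)\log(10k)\le\frac{\delta}{60}\log d.\tag{5}$$

*If $k=0$, the second part of (2) alone gives $P(\tilde k=0)\to1$.*

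**Remark 1.** Case (I) covers all situations of Theorem 2.2 in Yata and Aoshima (2010a). For fixed $N$, their conditions (A1')–(A2') bound from below the distance of each column of $Z_{(1)}$ from the span of the others, which gives (B1). For $N\to\infty$, their fourth moment condition gives $\lfloor N/2\rfloor^{-1}Z_{(1)}^TZ_{(1)}\to I_k$ in probability. Case (I) follows from their argument with small changes. The substantial improvement is case (II).

**Remark 2.** For fixed $k$, (5) is automatic. Moreover, (B2) holds whenever $z_1$ has a density that does not depend on $d$, because translation is continuous in $L^1$. For growing $k$ and a smooth density $f$, it suffices that $k^{3/2}\int\|\nabla f\|=o(d^{\delta/60})$. For Gaussian leading scores, $k^2=o(d^{\delta/60})$ is enough.

**Corollary 2.1.** *Assume (2) and (B2). Then $P(\tilde k=k)\to1$ if either*

*(i) $N\ge N_*(k)$ and $k\log(2k)=o(\log d)$; or*

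*(ii) $N\ge k+(1+\varepsilon)\sqrt{2k}$ and $10k\le d^{\kappa}$, where $\varepsilon>0$ and $\kappa=\delta\varepsilon/\{60(1+\varepsilon)\}$.*

For an unknown mean, Corollary 2.2 of Yata and Aoshima (2010a) requires $N\ge2k+4$. This can also be reduced. Let $C=I_N-N^{-1}\mathbf 1\mathbf 1^T$.

**Corollary 2.2.** *Let the mean be arbitrary, and define the scores from $x_j-E(x_j)$. Assume (2), that $k\ge1$ and $N\ge N_*(k+1)$ are fixed, and that $z_1$ has a density not depending on $d$. Replace $G+D$ in (4) by $C(G+D)C$. Then $P(\tilde k=k)\to1$.*

**Remark 3.** The minimization in (4) is not convex. It is a semialgebraic problem whose size depends on $N$ only, so for fixed $N$ the estimator takes $O(d)$ arithmetic operations. We do not claim a running time polynomial in $N$. We also do not treat model (1) with $\gamma<1/2$.

## 3. OPTIMALITY

In this section we fix $1/2\le\gamma<\beta<\alpha<1$. The restriction on $\gamma$ is natural: for $\gamma>1$ the diagonal noise lies below the threshold, and $k+1$ observations suffice by Theorem 2.1 of Yata and Aoshima (2010a). An estimator may be any measurable function of $X$.

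**Theorem 3.1.** *Let $k\ge1$, $N<N_*(k)$ and $20k\le d^{(\alpha-\beta)/30}$. There are mean-zero distributions $P_{\mu,H}$, indexed by $\mu\in\{1,d^\beta\}$ and by their orthogonal eigenvector matrix $H$, with the following properties. The eigenvalues are*
$$\lambda_1=\dots=\lambda_{k-1}=d^\alpha,\qquad\lambda_k=\mu,\qquad\lambda_{k+1}=\dots=\lambda_d=1 .$$
*The first $k$ scores are independent $N(0,1)$ variables, and the others are bounded by $2$. Every estimator $\hat k$ satisfies*
$$\liminf_{d\to\infty}\ \sup_H\big\{P_{1,H}(\hat k\ne k-1)+P_{d^\beta,H}(\hat k\ne k)\big\}\ge1 .$$

Thus, below $N_*(k)$, no procedure tells ID $k$ from ID $k-1$ better than a coin toss in the worst case. Theorems 2.1 and 3.1 give the following at once.

**Corollary 3.1.** *Fix $K\ge1$ and $N$. Consider all populations of the form (1) with ID at most $K$ whose leading scores have a density not depending on $d$. An estimator that is consistent for all of them exists if and only if $N\ge N_*(K)$.*

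The upper and lower bounds continue to agree exactly when $k\log(2k)=o(\log d)$. When $k\to\infty$ with $k=d^{o(1)}$, they agree to the order $k+(1+o(1))\sqrt{2k}$.

The next result shows that the smoothness assumption in case (II) cannot simply be dropped. Say that the scores are in *general position* if $z_1=O_dz^0$, where $O_d$ is a nonrandom orthogonal matrix and $z^0$ has a fixed law that gives no mass to any proper linear subspace. Such scores satisfy (B1) for every fixed $N\ge2k$.

**Theorem 3.2.** *Fix $K\ge1$ and $N<2K$. No estimator is consistent for all populations that satisfy (2) with $k\in\{K-1,K\}$, have leading scores in general position, and have uniformly bounded fourth moments of all scores.*

Hence the sample sizes in both cases of Theorem 2.1 are the smallest possible.

## 4. EXAMPLE

The table compares the total sample sizes for a population with mean zero.

| ID $k$ | 1 | 2 | 3 | 4 | 6 | 10 | 20 | 50 | 100 |
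|---|---|---|---|---|---|---|---|---|---|
| $2k+2$ | 4 | 6 | 8 | 10 | 14 | 22 | 42 | 102 | 202 |
| $N_*(k)$ | 2 | 4 | 5 | 7 | 9 | 14 | 26 | 60 | 114 |

The simulation design of Yata and Aoshima (2010a) has $\gamma=3/5$ and four eigenvalues above the threshold, namely $d$, $d^{9/10}$, $d^{4/5}$ and $d^{7/10}$. Their theorem asks for ten observations. If the leading scores have a fixed density, seven suffice, although every cross data matrix formed from seven observations has rank at most three.

Their gene expression example has $N=128$ and an unknown mean. At this sample size their result covers $k\le62$, and Corollary 2.2 covers $k\le112$. These comparisons concern the limit $d\to\infty$. The constants in our proofs are crude and are not meant as guarantees at a particular $d$.

## APPENDIX

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letter $D$ denotes a diagonal matrix, $\Gamma$ a matrix of independent $N(0,1)$ entries, and $Z_I$ the rows of $Z$ indexed by $I$. For the dimension theory of semialgebraic sets, see Bochnak et al. (1998). The first lemma is standard.

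**Lemma 1.** *Let $A=A_0+\sigma\Gamma$ be $(b+h)\times b$, where $A_0$ is nonrandom and $h\ge0$. Then $P\{s_b(A)\le t\}\le b(\sqrt b\,t/\sigma)^{h+1}$.*

*Proof.* If $s_b(A)\le t$, some column is within $\sqrt b\,t$ of the span of the others. Given the other columns, it has at least $h+1$ independent Gaussian coordinates orthogonal to that span. Each of them lies in $[-\sqrt b\,t,\sqrt b\,t]$ with probability at most $\sqrt b\,t/\sigma$. $\square$

The next proof adapts the face-counting argument behind Vitushkin's bounds (Yomdin and Comte 2004). Using a simplex keeps the number of faces small. See Lotz (2015) for related bounds for algebraic varieties.

**Lemma 2.** *Let $\mathcal B\subset\mathbb R^n$ be semialgebraic of dimension at most $n-\nu$, where $\nu\ge1$. Suppose that its intersection with any $j$-dimensional affine subspace has at most $b_j$ connected components. If $\xi\sim N(\xi_0,\sigma^2I_n)$, then*
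$$P\{\mathrm{dist}(\xi,\mathcal B)<t\}\le\sum_{j=\nu}^n\binom{n+1}{j+1}b_j\Big(\frac{nt}\sigma\Big)^j .$$

*Proof.* Let $\mathcal S$ be a regular simplex centered at $0$ with inradius $t$, and hence circumradius $nt$. On the event in question, $\xi+\mathcal S$ meets $\mathcal B$. Take a closed face $\mathcal F$ of least dimension $j$, possibly $\mathcal S$ itself, such that $\xi+\mathcal F$ meets $\mathcal B$. The relative boundary of $\xi+\mathcal F$ misses $\mathcal B$. Therefore $\xi+\mathcal F$ contains a whole component of $\mathcal B\cap(\xi+\mathrm{aff}\,\mathcal F)$.

We bound the probability of this for a given face. If $j<\nu$, it is zero, because $\mathcal B-\mathrm{aff}\,\mathcal F$ has dimension less than $n$. If $j\ge\nu$, condition on the part of $\xi$ orthogonal to the directions of $\mathcal F$. This fixes the plane $\xi+\mathrm{aff}\,\mathcal F$. Choose one point in each component of its intersection with $\mathcal B$. For a chosen point to lie in $\xi+\mathcal F$, each of the remaining $j$ coordinates of $\xi$ must fall in a fixed interval of length $2nt$. This has probability at most $(nt/\sigma)^j$. Summing over the chosen points and the $\binom{n+1}{j+1}$ faces of dimension $j$ gives the result. $\square$

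In Lemmas 3–5, assume that $N_*(k)\le N\le2k$, and put $q=N-k$ and $h=\lfloor q/3\rfloor$. Let $\Omega$ be a nonrandom diagonal $k\times k$ matrix with diagonal entries at least $1$. Define
$$\rho(Z,\Omega)=\inf_Ds_k(Z\Omega Z^T+D),$$
$$\mathcal B=\{Z\in\mathbb R^{N\times k}:\ \mathrm{rank}(Z\Omega Z^T+D)<k\ \text{ and }\ \mathrm{rank}[Z,D]=N\ \text{ for some }D\}.$$

**Lemma 3.** *The set $\mathcal B$ satisfies the assumptions of Lemma 2 with $n=Nk$, with $\nu$ as in Section 2, and with $b_j=(5N)^{N+j+1}$.*

*Proof.* The set $\mathcal B$ is the projection of the set of $(Z,D,y)$ at which all $k\times k$ minors of $Z\Omega Z^T+D$ vanish and $y\det(ZZ^T+D^2)=1$. Milnor (1964) proved that a subset of $\mathbb R^l$ defined by polynomial equations of degree at most $e$ has at most $e(2e-1)^{l-1}$ components. Restrict $Z$ to a $j$-dimensional plane and take $l=N+j+1$ and $e=2N+1$. Projection does not increase the number of components, so the bound $b_j$ follows.

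For the dimension, fix $D$ and consider the open set of $Z$ with $\mathrm{rank}[Z,D]=N$. Symmetric matrices of nullity $p$ form a manifold of codimension $p(p+1)/2$. If the columns of $U$ are a basis of the kernel of such a matrix, the tangent space there is $\{A:U^TAU=0\}$.

Let $U$ be such a basis for $Z\Omega Z^T+D$. A kernel vector $u$ with $Z^Tu=0$ also has $Du=0$, and so $u=0$. Thus $V=\Omega Z^TU$ has full column rank, and
$$\dot Z\mapsto U^T\dot ZV+V^T\dot Z^TU$$
maps onto the symmetric $p\times p$ matrices. Hence $Z\mapsto Z\Omega Z^T+D$ is transversal to each of these manifolds.

Rank less than $k$ means $p\ge q+1$. For each $D$, the relevant $Z$ therefore form a set of codimension at least $(q+1)(q+2)/2$. Since $D$ has $N$ entries, $\mathcal B$ has codimension at least $(q+1)(q+2)/2-N=\nu$. $\square$

The following lemma removes the dependence on the sizes of the spikes. It needs no upper bound on $\Omega$ or $D$.

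**Lemma 4.** *Let $0<\theta\le1/100$. Suppose that*
$$\|Z\|\le\theta^{-1},\qquad s_k(Z_I)\ge\theta\ \text{ if }|I|=k+h,\qquad s_{k-h}(Z_I)\ge\theta\ \text{ if }|I|=k-h.\tag{6}$$
*If $\rho(Z,\Omega)<\theta^8$, then $\|Z''-Z\|\le24\theta^3$ for some $Z''\in\mathcal B$.*

*Proof.* Choose $D$ such that $M=Z\Omega Z^T+D$ has $s_k(M)<\theta^8$. Let $S=\{j:|D_{jj}|\ge\theta^2/2\}$.

We first show that $S$ is large. If $|S|\le2(q-h)$, write $S=S_1\cup S_2$ with $|S_i|\le q-h$, and choose $I_i\subset S_i^c$ of size $k+h$. The submatrix of $M$ with rows $I_1$ and columns $I_2$ involves no $D_{jj}$ with $j\in S$. Hence
$$s_k(M)\ge s_k(Z_{I_1}\Omega Z_{I_2}^T)-\theta^2/2\ge\theta^2/2,$$
which is a contradiction. So $|S|>2(q-h)\ge q+h$, and $|S^c|<k-h$.

Let $F=[Z,E_S]$, where $E_S$ consists of the columns of $I_N$ indexed by $S$. For a unit vector $u$, put $a=\|F^Tu\|$. Then $\|u_S\|\le a$, and (6) gives
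$$\theta\|u_{S^c}\|\le\|Z_{S^c}^Tu_{S^c}\|\le\|Z^Tu\|+\|Z\|\,\|u_S\|\le a(1+\theta^{-1}).$$
It follows that $s_N(F)\ge\theta^2/3$. Thus $R=F^T(FF^T)^{-1}$ satisfies $FR=I_N$ and $\|R\|\le3\theta^{-2}$. Let $\Xi=\mathrm{diag}(\Omega,(D_{jj})_{j\in S})$ and $K=R^T\Xi^{-1}R$. Then $\|\Xi^{-1}\|\le2\theta^{-2}$ and $\|K\|\le18\theta^{-6}$.

Truncating the spectral decomposition of $M$ gives a symmetric $\Delta$ with $\|\Delta\|<\theta^8$ and $\mathrm{rank}(M+\Delta)<k$. Since $\theta^8\|K\|<1$, the map $A\mapsto(\Delta-AKA)/2$ is a contraction of the ball $\{A=A^T:\|A\|\le\theta^8\}$ into itself. Its fixed point satisfies $2A+AKA=\Delta$. Setting $F'=F+AR^T\Xi^{-1}$, we obtain
$$F'\Xi F'^T=F\Xi F^T+\Delta,\qquad\|F'-F\|\le6\theta^4 .$$

Write $F'=[Z',E']$. Let $T$ be $I_N$ with the columns $E_S$ replaced by $E'$. Then
$$M+\Delta=Z'\Omega Z'^T+TDT^T,\qquad\|T-I_N\|\le6\theta^4 .$$
Put $Z''=T^{-1}Z'$. The matrix $Z''\Omega Z''^T+D$ is congruent to $M+\Delta$, so its rank is less than $k$. Moreover,
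$$\|Z''-Z\|\le\|T^{-1}\|\big(\|Z'-Z\|+\|T-I_N\|\,\|Z\|\big)\le24\theta^3<\theta^2/3 .$$
Therefore $[Z'',E_S]$ has rank $N$, and so does $[Z'',D]$. Hence $Z''\in\mathcal B$. $\square$

**Lemma 5.** *Suppose that $(5N)^{1+N/\nu}\le\sigma^{-1}$. Let $Z=Z^0+\sigma\Gamma$, where $Z^0$ is independent of $\Gamma$ and $E\|Z^0\|_F^2\le\sigma^{-2}$. Then, for every $\Omega$,*
$$P\{\rho(Z,\Omega)<\sigma^{56}\}\le4\sigma .$$

*Proof.* Put $\theta=\sigma^7$, and note that $\sigma\le1/(5N)\le1/10$. Markov's inequality gives $P(\|Z\|>\theta^{-1})\le\sigma$. There are at most $2N^{q+h}\le2N^{4h+2}$ sets $I$ in (6). Apply Lemma 1, given $Z^0$, to each $Z_I$ or its transpose. The probability that one of these conditions fails is at most
$$2N^{4h+3}(\sqrt N\sigma^6)^{h+1}\le2(N^5\sigma^6)^{h+1}\le2\sigma .$$

If (6) holds and $\rho(Z,\Omega)<\theta^8$, Lemma 4 places $Z$ within Frobenius distance $24\sqrt N\theta^3<\sigma^{14}$ of $\mathcal B$. We have $\binom{Nk+1}{j+1}\le N^{4j}$ and $b_j\le(5N)^{N+2j}$ for $j\ge1$. By Lemmas 2 and 3, the probability that $Z$ is this close to $\mathcal B$ is at most
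$$(5N)^N\sum_{j\ge\nu}(25N^8\sigma^{13})^j\le\sigma^{-\nu}\sum_{j\ge\nu}\sigma^{5j}\le\sigma .$$
Adding the three bounds completes the proof. $\square$

*Proof of Theorem 2.1.* Let $W$ be $Y^TY$ with its diagonal set to zero. Since the observations are independent,
$$E\|W\|_F^2=N(N-1)\sum_{i>k}\lambda_i^2,$$
and so $\|W\|/N=O_p(d^\gamma)$. Put $\Omega=\Lambda/\lambda_k$, and define $\rho$ as above for every $N$. Absorbing the diagonal of $Y^TY$ into $D$ and using Weyl's inequality, we get
$$\tilde\lambda_{k+1}=O_p(d^\gamma),\qquad\tilde\lambda_k\ge d^{\gamma+\delta}\rho(Z,\Omega)/N-O_p(d^\gamma).\tag{7}$$
The first relation also settles the case $k=0$. Let $\sigma=d^{-\delta/60}$. The $\tilde\lambda_i$ are nonincreasing in $i$, and $d^\delta\sigma^{57}=d^{\delta/20}$. It therefore suffices to prove that
$$P\{\rho(Z,\Omega)\ge N\sigma^{57}\}\to1.\tag{8}$$

In case (I), let $Z_{(2)}$ consist of the next $\lfloor N/2\rfloor$ rows of $Z$. The block $Z_{(1)}\Omega Z_{(2)}^T$ is not affected by $D$. Hence
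$$\rho(Z,\Omega)\ge s_k(Z_{(1)})s_k(Z_{(2)})\ge N\sigma^{30}$$
with probability tending to one, which gives (8).

In case (II), first let $N\le2k$. Condition (5) gives $(5N)^{1+N/\nu}\le\sigma^{-1}$, and $E\|Z\|_F^2=Nk\le\sigma^{-2}$. By (B2),
$$\mathrm{TV}(Z,Z+\sigma\Gamma)\le2k\,\mathrm{TV}(z_1,z_1+\sigma g)\to0 .$$
Lemma 5 and $N\sigma\le1$ now give (8).

Next let $N>2k$. Condition (5) gives $10k\le\sigma^{-1}$. The matrix $Z_{(1)}$ contains $\lfloor N/(2k)\rfloor\ge N/(4k)$ disjoint blocks of $k$ rows. By (B2) and Lemma 1, each block has $s_k<\sigma^4$ with the same probability, which is at most $k^{3/2}\sigma^3+o(1)=o(1)$. By Markov's inequality, with probability tending to one at least half of the blocks have $s_k\ge\sigma^4$. In that event
$$s_k(Z_{(1)})^2\ge N\sigma^8/(8k)\ge N\sigma^9 .$$
Thus (B1) holds and case (I) applies. A general sequence splits into subsequences of these two kinds. $\square$

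*Proof of Corollary 2.1.* In case (i), (5) follows from $\nu\ge1$. In case (ii), it follows from $\nu\ge2\varepsilon k+1$. $\square$

*Proof of Corollary 2.2.* The matrix $CGC$ does not depend on the mean. Hence (7) holds with $\rho$ replaced by
$$\bar\rho=\inf_Ds_k\{C(Z\Omega Z^T+D)C\}.$$
For any symmetric $M$, as $t\to\infty$ one eigenvalue of $M+t\mathbf 1\mathbf 1^T$ diverges, and the others tend to those of the compression of $M$ to $\mathbf 1^\perp$. Thus $s_{k+1}(M+t\mathbf 1\mathbf 1^T)\to s_k(CMC)$.

Take the first $N_*(k+1)$ rows of $[\mathbf 1,Z]$, and multiply them by independent uniform variables on $[1/2,1]$. Call the result $Z^+$. Its rows are i.i.d. with a fixed density on $\mathbb R^{k+1}$. Let $\rho_t=\rho(Z^+,\mathrm{diag}(t,\Omega))$, defined with $k+1$ in place of $k$. Passing to a submatrix and multiplying by contractions do not increase singular values, so $\limsup_{t\to\infty}\rho_t\le\bar\rho$.

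Let $\sigma=d^{-\delta/60}$. The bound in Lemma 5 does not depend on $t$, so Fatou's lemma gives
$$P(\bar\rho<\sigma^{56})\le\liminf_{t\to\infty}P(\rho_t<\sigma^{56})\le4\sigma+\mathrm{TV}(Z^+,Z^++\sigma\Gamma)\to0 .$$
This proves (8) for $\bar\rho$. $\square$

The next lemma uses the integration by parts method of Malliavin calculus (Nualart 2006), in finite dimensions.

**Lemma 6.** *Let $0\le r<N$ and $p=N-r$, and suppose that $p(p+1)/2\le N$. Let $Z\in\mathbb R^{N\times r}$ and $g\in\mathbb R^N$ have independent $N(0,1)$ entries, and put $\Phi=ZZ^T+\mathrm{diag}(g)$. For $0<\sigma\le1/(10N)$ and every nonrandom symmetric $B$,*
$$\mathrm{TV}(\Phi+B,\Phi)\le3\sigma+\sigma^{-28}\|B\|_F .$$

*Proof.* Let $J$ be the derivative of $\Phi$ with respect to $\omega=(Z,g)$, viewed as a map into the symmetric matrices with the Frobenius norm. Its adjoint is $J^*A=(2AZ,(A_{jj})_j)$. Put
$$s(\omega)=\min\{\|J^*A\|:A=A^T,\ \|A\|_F=1\},\qquad\theta=\sigma^{13}.$$
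We first show that $P(s<2\theta)\le3\sigma$.

Let $\Pi$ be the projection on the orthogonal complement of the column space of $Z$. Its range is uniformly distributed. After enlarging the probability space, we may take it to be the column space of an $N\times p$ Gaussian matrix $\Gamma$ with rows $w_j^T$. Let $l=p(p+1)/2\le N$. Each of the following fails with probability at most $\sigma$:

(a) $s_r(Z)\ge\sigma^3$ (omitted if $r=0$);

(b) $\|\Gamma\|^2\le\sigma^{-3}$;

(c) $\|(w_j^TMw_j)_{j\le l}\|\ge\sigma^6\|M\|_F$ for all symmetric $p\times p$ matrices $M$.

For (a) use Lemma 1, and for (b) use Markov's inequality. If (c) fails, some $w_jw_j^T$ with $j\le l$ is within $\sqrt l\,\sigma^6$ of the span of the other $l-1$. Then $|w_j^TM_jw_j|\le\sqrt l\,\sigma^6$, where $M_j$ is a unit normal to that span, chosen independently of $w_j$. The matrix $M_j$ has an eigenvalue of modulus at least $p^{-1/2}$, and $\sup_xP(|\chi_1^2-x|\le u)\le2\sqrt u$. So (c) fails with probability at most $2l(\sqrt{lp}\,\sigma^6)^{1/2}\le2N^{3/2}\sigma^3\le\sigma$.

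Assume (a)–(c), and let $a=\|J^*A\|$. By (a),
$$\|A-\Pi A\Pi\|_F\le2\|A(I-\Pi)\|_F\le a\sigma^{-3}.$$
Write $\Pi A\Pi=\Gamma M\Gamma^T$. Its diagonal $(w_j^TMw_j)_j$ has norm at most $2a\sigma^{-3}$. By (b) and (c), $\|\Pi A\Pi\|_F\le2a\sigma^{-12}$. Hence $\|A\|_F\le3a\sigma^{-12}$, which gives $s\ge2\theta$.

Now let $\psi=\min\{1,(s/\theta-1)_+\}$ and $J^+=J^*(JJ^*)^{-1}$. Define the vector field $v=\psi J^+B$, with $v=0$ where $\psi=0$. Both $J$ and $s$ are $2$-Lipschitz in $\omega$, and
$$\mathrm dJ^+=-J^+(\mathrm dJ)J^++(I-J^+J)(\mathrm dJ)^*(JJ^*)^{-1}.$$
Consequently $\|v\|\le\|B\|_F/\theta$, and $v$ is Lipschitz with constant $6\|B\|_F/\theta^2$.

Let $f$ be smooth and compactly supported with $|f|\le1$. Since $Jv=\psi B$, Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}E\{\psi f(\Phi+tB)\}=E\{v\cdot\nabla_\omega f(\Phi+tB)\}=E\{f(\Phi+tB)(\omega\cdot v-\mathrm{div}\,v)\}.$$
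The vector $\omega$ has at most $N^2$ coordinates. So the last expression is at most $7N^2\theta^{-2}\|B\|_F\le\sigma^{-28}\|B\|_F$ in modulus. Integrating over $t\in[0,1]$ and using $E(1-\psi)\le3\sigma$, we obtain
$$|Ef(\Phi+B)-Ef(\Phi)|\le6\sigma+\sigma^{-28}\|B\|_F .$$
The supremum of the left side over $f$ is twice the total variation distance. $\square$

*Proof of Theorem 3.1.* An estimator may ignore observations, so we can assume that $N=N_*(k)-1$. Then $k\le N<2k$ and $\nu\le0$. With $r=k-1$ and $p=N-r$, the last inequality reads $p(p+1)/2\le N$.

Let $d'=d-k$. Let $Q_1,\dots,Q_{d'}$ be the columns of the orthogonal matrix with entries $\sqrt{2/d'}\cos\{\pi(2i-1)(2j-1)/(4d')\}$. Take independent variables $\zeta\sim N(0,I_r)$ and $\xi,g\sim N(0,1)$, a uniform sign $\epsilon$, and a uniform index $L\in\{1,\dots,d'\}$. Put $\bar g=g\,1\{|g|\le d'/d^\alpha\}$ and
$$y=\epsilon\,(d'+d^\alpha\bar g)^{1/2}Q_L,\qquad x=H\big(d^{\alpha/2}\zeta^T,\ \mu^{1/2}\xi,\ y^T\big)^T .$$
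The vector $y$ has mean zero, covariance $I_{d'}$, and entries bounded by $2$. Thus the law $P_{\mu,H}$ of $x$ has the stated eigenvalues and scores.

With probability $1-o(1)$, the $N$ sampled indices are distinct and no $g_j$ is truncated. In that event,
$$G=d'I_N+d^\alpha(\Phi+B),\qquad B=\mu d^{-\alpha}(\xi_i\xi_j)_{i,j\le N},$$
where $\Phi$ is as in Lemma 6 and is independent of $B$. Take $\sigma=d^{-(\alpha-\beta)/30}$. Then $10N\sigma\le1$, and $E\|B\|_F\le N\sigma^{30}\le\sigma^{29}$ for both values of $\mu$. Applying Lemma 6 given $B$ shows that the two laws of $G$ are at total variation distance $o(1)$.

Now draw $H$ from Haar measure, once for the whole sample. Two $d\times N$ matrices with the same Gram matrix differ by an orthogonal transformation. So the conditional law of $X$ given $G$ does not depend on $\mu$, and the two laws of $X$ are also at distance $o(1)$. The sum of the two error probabilities, averaged over $H$, is therefore at least $1-o(1)$. $\square$

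*Proof of Theorem 3.2.* The case $K=1$ follows from Theorem 3.1. Let $K\ge2$ and $r=K-1$. We may assume that $N=2r+1$. The construction uses the divided difference matrices of Löwner (1934).

Let $\vartheta=(\eta_i,b_i)_{i\le r}$ range over $\prod_{i\le r}([1,2]\times[2i,2i+1])$. Put $b_K=2K$, and let $\eta_K$ be either $0$ or $d^{\beta-\alpha}$. Take $d'=d-K$, and let $\epsilon$ and $Q_L$ be as in the previous proof. Independently, let $t$ be uniform on $[0,1]$, let $w$ be uniform on $[0,2]$, and let $\epsilon'$ be a uniform sign. Define
$$u=\Big(\frac{\epsilon'\sqrt{\eta_i}}{b_i-t}\Big)_{i\le K},\qquad x=H\big(d^{\alpha/2}u^T,\ \epsilon\sqrt{d'w}\,Q_L^T\big)^T .$$

Fix $\vartheta$. A nontrivial linear combination of the functions $1/(b_i-t)$ has finitely many zeros, so their second moment matrix is positive definite. Hence $\Sigma$ has $r$ eigenvalues of exact order $d^\alpha$, one that is either $0$ or of exact order $d^\beta$, and $d'$ equal to $1$. Thus (2) holds for any $\delta<\beta-\gamma$, with $k=K-1$ or $k=K$ respectively. The leading score vector is an orthogonal transform of the standardized version of $(\epsilon'/(b_i-t))_{i\le k}$. It is therefore in general position, and all scores are bounded.

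Now draw $\vartheta$ uniformly and $H$ from Haar measure. As before, it suffices to compare the two laws of $G$, and we may assume that the sampled indices are distinct. The diagonal entries are $d'w_j+O(d^\alpha)$, where the remainders and the off-diagonal entries do not involve the $w_j$. Replacing the diagonal entries by $d'w_j$ therefore changes the law of $G$ by $O(d^{\alpha-1})$ in total variation. The off-diagonal entries are
$$G_{jl}=d^\alpha\epsilon'_j\epsilon'_l\,\frac{f(t_j)-f(t_l)}{t_j-t_l},\qquad f(t)=\sum_{i\le K}\frac{\eta_i}{b_i-t}.$$
Given the signs and the distinct points $t_j$, these entries are functions of
$$V=(f(t_j)-f(t_N))_{j<N}\in\mathbb R^{2r}.$$
Changing $\eta_K$ from $0$ to $d^{\beta-\alpha}$ translates $V$ by a vector that tends to zero and does not depend on $\vartheta$.

The map $\vartheta\mapsto V$ has a nonsingular derivative. Indeed, if $\dot V=0$, then
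$$\dot f(t)=\sum_{i\le r}\Big\{\frac{\dot\eta_i}{b_i-t}-\frac{\eta_i\dot b_i}{(b_i-t)^2}\Big\}$$
takes a common value $c$ at $2r+1$ points. The numerator of $\dot f-c$ has degree at most $2r$, so it vanishes identically. This forces $\dot\vartheta=0$.

Thus, for $\eta_K=0$, the vector $V$ has a conditional density that does not depend on $d$. By continuity of translation in $L^1$ and dominated convergence, the two laws of $G$ are at distance $o(1)$. For any estimator, the sum of the two error probabilities, averaged over $\vartheta$ and $H$, is then at least $1-o(1)$. By dominated convergence again, there is a fixed $\vartheta$ for which the average over $H$ does not tend to zero. Choosing a suitable $H$ for each $d$ gives a population for which the estimator is inconsistent. $\square$
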